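# Stationary Points of Continuously Updating GMM in Linear IV Models with Singular Variance Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variance estimate is singular, the continuously updating GMM estimator (CUE) can be defined with a Moore–Penrose inverse. We count the stationary points of this objective in linear instrumental variables models. With one endogenous regressor and a nonconstant objective, we find the exact maximum for every configuration of ranks and every number of rank-drop points. If the moment variance has maximal rank $r$ below the number $k$ of instruments, the maximum is $6r-2$, against $4k-2$ under positive definiteness. It is attained with probability tending to one in a correctly specified, strongly identified model with singular error variance. With $q$ endogenous regressors, we bound the number of nondegenerate stationary points and the algebraic degree of the infimum for every positive semidefinite variance estimate. For fixed $q$ and growing $k$, the largest number of nondegenerate stationary points is asymptotically between $\binom{2q+1}{q}$ and $\frac12\{4^q+\binom{2q}{q}\}$ times $(2k)^q/q!$. Under positive definiteness the constant is at most $2^q$.

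**Keywords:** continuously updating GMM, instrumental variables, Moore–Penrose inverse, clustering, matrix pencils, stationary points.

**JEL codes:** C26, C36, C61.

## 1 Introduction

The continuously updating GMM estimator (CUE) of Hansen, Heaton, and Yaron (1996) inverts an estimated variance matrix at each parameter value. That matrix can be singular. This happens when a cluster-robust estimate is built from fewer clusters than instruments, or when the model has fewer shocks than moments. Newey and Smith (2004) accordingly define CUE with a generalized inverse, and Andrews and Guggenberger (2019) develop tests that allow for singularity.

Moreira, Newey, and Sharifvaghefi (2026), henceforth MNS, compute CUE in linear instrumental variables (IV) models by listing the stationary points of its objective. With one endogenous regressor, $k$ instruments, and a positive definite variance estimate, their list contains at most $4k-2$ such points. They also treat the Moore–Penrose objective. If the moment variance has maximal rank $r$, they write it as a ratio of polynomials of degree at most $4r$, valid outside at most $4r$ points where the rank drops. This representation gives at most $8r-2$ stationary points. MNS note that the degree bounds need not be sharp, and their multivariate results exclude singular estimates. The later eigenvalue method of Borelli, Exel, Moreira, and Sharifvaghefi (2026) also assumes a positive definite moment variance.

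This paper determines how far the scalar bounds can be lowered. Let $s$ be the rank of the joint variance estimate and $m$ the number of rank-drop points. When $r<k$, the largest number of stationary points of a nonconstant objective is exactly
$$8r-2s-3m-2 .$$
We also find the exact maximum when $r=k$. It follows that, for $r<k$, the degree bound $4r$ cannot be improved, the bound $8r-2$ falls to $6r-2$, and the bound on rank-drop points falls from $4r$ to $r$.

Losing rank can therefore lengthen the list of candidates. One lost dimension raises the maximum from $4k-2$ to $6k-8$ when $k\geq4$. This requires neither weak instruments nor misspecification.

The difference grows with the number $q$ of endogenous regressors. For every positive semidefinite estimate, we give an explicit bound on the number of nondegenerate stationary points and strict local minimizers, including minimizers at which the rank drops. The same number bounds the degree of a polynomial, with coefficients rational in the data, that vanishes at the infimum. We then construct objectives that come close to this bound. For fixed $q$ and large $k$, they have asymptotically at least $2^{-q}\binom{2q+1}{q}$ times as many nondegenerate stationary points as any objective with a positive definite estimate. The leading constants in our upper and lower bounds agree for $q=1$. Their ratio is $1.1$ for $q=2$ and $1.2$ for $q=3$, and it grows like $\sqrt{\pi q}/4$. We do not close this gap.

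Under positive definiteness, CUE is a weighted low-rank approximation problem, whose complex stationary points are counted by Ottaviani, Spaenlehauer, and Sturmfels (2014) and Draisma et al. (2016). Those matrix counts do not cover the Moore–Penrose objective. When $s=r$, our scalar upper bound reduces to the classical count of $3D-2$ normals from a point to a rational curve of degree $D$, which is also covered by Draisma et al. The main task here is to make the stationary points real with only the available number of instruments. We use separated scales, as in Viro (1984), and composition with oscillating functions of one variable, as in Chmutov (1992).

Section 2 defines the objective. Section 3 solves the scalar problem and applies the solution to clustered data. Section 4 considers several endogenous regressors. The appendix contains the two longer proofs.

## 2 Problem setup

Let $Y=(y_1,Y_2)$ collect $n$ observations on an outcome and $q$ endogenous regressors. Let $Z$ contain $k$ instruments, with exogenous covariates partialled out. Write $R=n^{-1/2}Z'Y$ and $b=(1,-\beta')'$. Let $\widehat\Sigma\neq0$ be a positive semidefinite estimate of the variance of $\operatorname{vec}(R)$ that does not depend on $\beta$. The moments, their estimated variance, and the CUE objective are
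$$g(\beta)=Rb,\qquad \Omega(\beta)=(b'\otimes I_k)\widehat\Sigma(b\otimes I_k),\qquad Q(\beta)=g(\beta)'\Omega(\beta)^\dagger g(\beta),$$
where $\dagger$ denotes the Moore–Penrose inverse. Define
$$s=\operatorname{rank}\widehat\Sigma,\qquad r=\max_\beta\operatorname{rank}\Omega(\beta).$$

A point $\beta\in\mathbb R^q$ is *regular* if $\Omega(\beta)$ has rank $r$, and is a *rank-drop point* otherwise. The regular points form an open set on which $Q$ is a smooth rational function. We call $Q$ *nonconstant* if it is not constant on that set. A *stationary point* is a regular point with zero gradient. It is *nondegenerate* if its Hessian is nonsingular. Nondegenerate stationary points persist under perturbations that are small together with their first two derivatives.

Factor $\widehat\Sigma=\mathbf A\mathbf A'$, where $\mathbf A$ has $s$ columns, and put $A(\beta)=(b'\otimes I_k)\mathbf A$. Then $\Omega=AA'$ and
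$$Q(\beta)=\|A(\beta)^\dagger g(\beta)\|^2. \tag{1}$$
Conversely, every matrix $A$ and vector $g$ that are affine in $\beta$ arise from some $(\widehat\Sigma,R)$. We describe examples by the pair $(A,g)$. Appending zero rows to both increases $k$ and leaves $Q$, $r$, and $s$ unchanged.

The norm in (1) can be replaced by any strictly convex quadratic polynomial $K$. Write $K(z)=\|T(z-z_0)\|^2+\min K$ with $T$ nonsingular. If $A$ has full column rank, then $T(A^\dagger g-z_0)=(AT^{-1})^\dagger(g-Az_0)$. This proves the following lemma.

**Lemma 1.** *Wherever $A(\beta)$ has full column rank, $K(A^\dagger g)-\min K$ is the CUE objective of the pair $(AT^{-1},\,g-Az_0)$.*

## 3 Stationary points with one endogenous regressor

Let $q=1$, and let $m$ be the number of rank-drop points in $\mathbb R$. It is convenient to regard $A$ and $g$ as linear in $b\in\mathbb R^2$, so that $Q$ is a function on the projective line. An invertible linear change of $b$ produces another CUE objective with the same $(k,r,s)$. We may therefore make any real Möbius change of $\beta$.

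### 3.1 Poles of the objective

We use Kronecker's canonical form (Gantmacher, 1959, Chapter XII). It provides constant nonsingular real matrices $P_1,P_2$ such that
$$A(b)=P_1\operatorname{diag}\{B_0(b),C_0(b),F_0(b)\}P_2,$$
where the three diagonal terms are linear in $b$ and have the following structure:

- $B_0$ is a direct sum of $k-r$ blocks of sizes $(\eta_i+1)\times\eta_i$, with full column rank at every complex $b\ne0$.
- $C_0$ is a direct sum of $s-r$ blocks of sizes $\varepsilon_j\times(\varepsilon_j+1)$, with full row rank at every complex $b\ne0$.
- $F_0$ is $\delta\times\delta$, and its determinant is not identically zero.

Put $\eta=\sum\eta_i$ and $\varepsilon=\sum\varepsilon_j$. A block with $\varepsilon_j=0$ would give a null vector of $\mathbf A$, so every $\varepsilon_j$ is positive. The rank drops exactly at the zeros of $\det F_0$. Hence
$$r=\eta+\varepsilon+\delta,\qquad \varepsilon\geq s-r\geq0,\qquad \delta\geq m. \tag{2}$$
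Moreover, $\eta=0$ if $r=k$, and $\varepsilon=0$ if $r=s$.

Write $A=BFC$, where
$$B=P_1\operatorname{diag}(B_0,I_\varepsilon,I_\delta),\quad F=\operatorname{diag}(I_\eta,I_\varepsilon,F_0),\quad C=\operatorname{diag}(I_\eta,C_0,I_\delta)P_2 .$$
At regular points this is a full-rank factorization, so
$$Q=y'(CC')^{-1}y,\qquad y=F^{-1}(B'B)^{-1}B'g.$$
Thus $Q$ is a ratio of two forms of equal degree, with denominator
$$\{\det B'B\}^2\,\{\det CC'\}\,\{\det F_0\}^2. \tag{3}$$

The three determinants have degrees $2\eta$, $2\varepsilon$, and $\delta$. On the complex projective line, the orders of the poles of $Q$ therefore sum to at most $4\eta+2\varepsilon+2\delta$. The number of distinct poles is at most $2\eta+2\varepsilon+\delta$. If a nonconstant rational function has poles of orders $o_1,o_2,\ldots$, its differential has $\sum_i(o_i+1)-2$ zeros. We obtain the following bound.

**Proposition 1.** *Let $q=1$. Then $r\le s\le 2r-m$. A nonconstant objective has at most*
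$$6\eta+4\varepsilon+3\delta-2$$
*stationary points on the projective line, counted with multiplicity.*

The coefficient six is due to the part of $g$ outside the range of $\Omega$. If $g$ lies in that range at all regular points, then $(B'B)^{-1}B'g$ has no poles, because $B$ has full column rank at every complex $b\neq 0$. The first factor in (3) then cancels, and the bound is at most $4r-2$.

### 3.2 Four basic examples

Fix $N\geq1$ and $\tau>0$, and let $e_0,\ldots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Let $A_\tau(t)$ be the $(N+1)\times N$ matrix with columns
$$a_j(t)=\tau^jt\,e_{j-1}+e_j,\qquad j=1,\ldots,N.$$
It has full column rank on the whole projective line. Put $\sigma_j=(-1)^{j-1}$, and define $c\in\mathbb R^{N+1}$ by $c_0=1$ and $c_j=\sigma_jc_{j-1}$. Let
$$y_0(t)=0,\qquad y_j(t)=c_j\{A_\tau(t)^\dagger c\}_j,\quad j=1,\ldots,N.$$

For small $\tau$ the columns are nearly orthogonal, and $y_j$ varies appreciably only when $|t|$ is of order $\tau^{-j}$. Each of these $N$ scales contributes its own stationary points. The signs are chosen so that each gap between scales contributes two more. Appendix A.1 proves the following result.

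**Lemma 2.** *For every $N\geq1$ and all sufficiently small $\tau>0$:*

*(i) The function $\sum_{j=1}^N(y_j-y_{j-1})^2$ has $6N-2$ nondegenerate stationary points on the real projective line.*

*(ii) The objective with $A=A_\tau(t)'$ and $g_j=1+\tau^jt$ has $4N-2$ nondegenerate real stationary points.*

*(iii) The function $\varphi=(-1)^N/2+\sum_{j=1}^N\sigma_jy_j$ has $2N$ simple real zeros and $4N-2$ nondegenerate real stationary points. It is nonzero at these stationary points and at infinity.*

By Lemma 1 with $z_0=0$, the function in (i) is a CUE objective with $g=c$. We call it the tall example, and we call (ii) the wide example.

We need two square examples as well. The pair $A=t$, $g=t-1$ gives $Q=(1-1/t)^2$ for $t\neq0$. The pair
$$A=\begin{pmatrix}1&-t/2\\ t&1/2\end{pmatrix},\qquad g=\begin{pmatrix}1\\-t\end{pmatrix}$$
gives $Q=1+12t^2/(1+t^2)^2$, which is stationary at $0$, $\pm1$, and $\infty$.

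**Table 1.** The basic examples on the real projective line.

| Example | $k$ | $r$ | $s$ | Rank-drop points | Nondegenerate stationary points |
|---|---|---|---|---|---|
| Tall | $N+1$ | $N$ | $N$ | 0 | $6N-2$ |
| Wide | $N$ | $N$ | $N+1$ | 0 | $4N-2$ |
| $1\times1$ | 1 | 1 | 1 | 1 | 1 |
| $2\times2$ | 2 | 2 | 2 | 0 | 4 |

### 3.3 The exact maximum

Take two nonconstant objectives $Q_1,Q_2$ with $n_1,n_2$ nondegenerate stationary points on the projective line. After separate Möbius changes, zero is regular for $Q_1$, infinity is regular for $Q_2$, and
$$Q_1'(0)>0,\qquad Q_2(t)=Q_2(\infty)+\gamma/t+O(t^{-2}),\quad\gamma>0.$$
The function $Q_1(t)+Q_2(t/\epsilon)$ is a CUE objective with block-diagonal $A$. The numbers $k$, $r$, and $s$ add. For small $\epsilon>0$ the two sets of rank-drop points are disjoint, so their numbers add too.

Away from zero, the second term tends smoothly to a constant as $\epsilon\to0$. The stationary points of $Q_1$ therefore persist. In the variable $t/\epsilon$, the same argument preserves those of $Q_2$. At the intermediate scale $t=\sqrt\epsilon\,\zeta$, the derivative with respect to $t$ tends smoothly to $Q_1'(0)-\gamma/\zeta^2$, which has two simple real zeros. The combined objective thus has at least $n_1+n_2+2$ nondegenerate stationary points.

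Repeating this step with examples having $n_1,n_2,\ldots$ stationary points gives at least $\sum_i(n_i+2)-2$. Suppose $1\le r\le k$ and $r\le s\le2r-m$. There are three cases.

If $r<k$, Proposition 1 and (2) give the upper bound
$$6r-2\varepsilon-3\delta-2\le 8r-2s-3m-2.$$
To attain it, combine $s-r$ wide examples with $N=1$, $m$ copies of the $1\times1$ example, and a tall example with $N=2r-s-m$ if this number is positive. These use at most $r+1$ instruments. Append zero rows as needed.

If $r=k<s$, then $\eta=0$ and the upper bound is $4k-\delta-2\le4k-m-2$. Combine $m$ copies of the $1\times1$ example with $s-k$ wide examples whose sizes $N$ sum to $k-m$. This is possible because $k-m\geq s-k\geq1$.

If $r=k=s$, then $\delta=k$ and the upper bound is $3k-2$. Use $m$ copies of the $1\times1$ example if $k-m$ is even, and $m+1$ copies otherwise. Fill the remaining dimensions with $2\times2$ examples.

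A final Möbius change sends the surplus rank-drop point to infinity, if there is one. Otherwise it sends a regular nonstationary point there. All stationary points, and exactly $m$ rank-drop points, are then finite. We have proved the following theorem.

**Theorem 1.** *Let $q=1$. Integers $k,r,s$ and $m\geq0$ occur for some nonzero positive semidefinite $\widehat\Sigma$ if and only if $1\le r\le k$ and $r\le s\le2r-m$. For these integers, the largest number of stationary points of a nonconstant CUE objective is*
$$\begin{cases}8r-2s-3m-2,& r<k,\\ 4k-m-2,& r=k<s,\\ 3k-2,& r=k=s.\end{cases}$$
*In each case the maximum is attained with all stationary points nondegenerate.*

For $r<k$, the candidate set in Theorem 2(ii) of MNS therefore has at most $6r-2$ finite points, including the rank-drop points. The tall example attains this number, and $3r-1$ of its stationary points are local minima. It has at most $2r$ distinct poles, so the count preceding Proposition 1 forces its degree to be $4r$. No further cancellation can improve the degree bound of MNS. The case $s=2k$ is their positive definite bound $4k-2$.

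### 3.4 CUE with clustered data

Consider $G$ independent clusters of $k$ observations each, with no exogenous covariates and
$$Z_i=I_k,\qquad Y_i=\pi(\beta^*,1)+V_i,\qquad \operatorname{vec}V_i\sim N(0,\Sigma_V). \tag{4}$$
The moment restrictions hold at $\beta^*$, and a fixed $\pi\neq0$ identifies it strongly. The usual cluster-robust estimate is
$$\widehat\Sigma=n^{-1}\sum_{i=1}^G\operatorname{vec}(Z_i'\widehat V_i)\operatorname{vec}(Z_i'\widehat V_i)',\qquad \widehat V_i=Y_i-\overline Y .$$

The tall example has $R$ of rank one. Append zero rows and make a Möbius change that places all its stationary points in $\mathbb R$. The zero of $g$ is one of them, so the example becomes a pair $(\mathbf A_0,R_0)$ with $R_0=\pi(\beta^*,1)$. Every pair of the same dimensions in some neighborhood $\mathcal U$ of $(\mathbf A_0,R_0)$ has full column rank on the projective line. By persistence and Theorem 1, it has exactly $6r-2$ stationary points.

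First set $\Sigma_V=\mathbf A_0\mathbf A_0'$. The sample objective is a positive multiple of the objective of $(\mathbf A_0\widehat S^{1/2},\overline Y)$, where $\widehat S$ is the sample variance of $G$ standard normal vectors. This pair converges in probability to $(\mathbf A_0,R_0)$.

Next let $\Sigma_V$ be positive definite and take $r=G-1<k$. Orthonormal contrasts of the $Y_i$ give a factor $\mathbf A$ with $G-1$ columns, and $(\mathbf A,R)$ has an everywhere positive density. Hence $\mathcal U$ has positive probability.

If also $k\geq2G$, the $2G$ coefficient vectors of $g$ and of the columns of $A$ are almost surely linearly independent. Some pair in $\mathcal U$ has the same property, so a nonsingular matrix $T'$ maps the first set of vectors to the second. Replacing $Z$ by $ZT$ has exactly this effect. These observations give the following result.

**Corollary 1.** *Consider model (4) with the cluster-robust variance estimate.*

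*(i) For each $1\le r<k$, there are $\beta^*$, $\pi\ne0$, and $\Sigma_V$ of rank $r$ such that the objective has exactly $6r-2$ stationary points with probability tending to one as $G\to\infty$.*

*(ii) If $\Sigma_V$ is positive definite and $2\le G\le k$, the maximum of $6G-8$ stationary points occurs with positive probability.*

*(iii) If, in addition to the conditions of (ii), $k\geq2G$, then for almost every sample some nonsingular linear transformation of the instruments attains this maximum.*

The transformation in (iii) depends on the sample. Under positive definiteness, no such transformation would change the objective.

## 4 Stationary points with several endogenous regressors

For $q>1$, Kronecker's form is unavailable and the rank may drop on sets of positive dimension. We obtain an upper bound without decomposing these sets. Throughout this section, $d=\min(k,s)$.

### 4.1 An upper bound through regularization

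For $\lambda>0$, let $W=\Omega+\lambda I_k$ and define
$$Q_\lambda=g'W^{-1}\Omega W^{-1}g=\|(A'A+\lambda I_s)^{-1}A'g\|^2. \tag{5}$$
An eigenvalue $\omega$ of $\Omega$ receives weight $\omega/(\omega+\lambda)^2$. Therefore $Q_\lambda$ increases to $Q$ as $\lambda\downarrow0$ at every point, including the rank-drop points.

Two consequences will be used. First, $Q$ is lower semicontinuous, and on every compact set the minimum of $Q_\lambda$ converges to the minimum of $Q$. This remains true after adding a continuous function to both. Second, $Q_\lambda\to Q$ with all derivatives near a regular point. Indeed, near such a point
$$Q_\lambda=\frac1{2\pi \mathrm i}\oint\frac{\zeta}{(\zeta+\lambda)^2}\,g'(\zeta I_k-\Omega)^{-1}g\,d\zeta ,$$
where the contour lies in the right half-plane and encloses the positive eigenvalues. The integral is analytic at $\lambda=0$.

Put $f=Q_\lambda+\nu\beta'\beta$. Where $W$ is invertible, the equation $\nabla f=a$ is equivalent to
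$$\begin{aligned}
&Wv=g,\qquad Ww=\Omega v,\\
&v'(\partial_l\Omega)v+2w'\{\partial_lg-(\partial_l\Omega)v\}+2\nu\beta_l=a_l,\qquad l=1,\ldots,q.
\end{aligned}\tag{6}$$
A solution at which the Hessian of $f$ is nonsingular gives a nonsingular solution of (6). This holds for complex $\lambda$, $\nu$, and $a$ as well.

Bernstein's (1975) theorem bounds the number of isolated solutions with nonzero coordinates of a square polynomial system. The bound is the mixed volume of lattice polytopes containing the exponents of the equations, and it is attained for generic coefficients. Let $\Delta_1,\Delta_2,\Delta_3$ be the exponent simplices of affine functions of $\beta$, of $v$, and of $(v,w)$. The three groups in (6) have exponents in
$$2\Delta_1+\Delta_2,\qquad 2\Delta_1+\Delta_3,\qquad \Delta_1+\Delta_2+\Delta_3 .$$
Translating the variables preserves these inclusions, so we may assume that the isolated solutions have nonzero coordinates.

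Expand the mixed volume by multilinearity. Each term counts the solutions of a generic linear system. It equals one if $\Delta_1$ appears exactly $q$ times and $\Delta_2$ at most $k$ times, and it is zero otherwise. Choose $\Delta_1$ from $i$ equations in the first group and from $j$ in the second. Then $i+j$ equations in the third group must supply $\Delta_2$ or $\Delta_3$, and at most $i$ of them can supply $\Delta_2$. The mixed volume is therefore
$$\mathcal T(k,q)=\sum_{i+j\le q}2^{i+j}\binom ki\binom kj\binom q{i+j}\sum_{l=0}^{i}\binom{i+j}{l}. \tag{7}$$

The second expression in (5) gives the same bound with $s$ in place of $k$. To see this, put $H=A'A+\lambda I_s$ and replace (6) by
$$Hv=A'g,\qquad Hw=v,\qquad 2w'\{\partial_l(A'g)-(\partial_lH)v\}+2\nu\beta_l=a_l .$$

Now take finitely many points, each a nondegenerate stationary point or a strict local minimizer of $Q$. Surround them by small disjoint closed balls. At a strict local minimizer, lower semicontinuity makes the minimum over the boundary sphere larger than the value at the center. The two convergence properties imply that, for small $\lambda$ and then all small $a$, the function $Q_\lambda-a'\beta$ has a stationary point in each ball. By Sard's theorem we can choose $a$ so that all of these are nondegenerate. The number of balls is thus at most $\mathcal T(d,q)$.

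The same count controls the infimum, by a deformation argument of the kind used by Canny (1990) and Hanzon and Jibetean (2003). Let $\mathbb K$ be the field generated by the entries of $R$ and $\widehat\Sigma$. Because of the term $\nu\beta'\beta$, the rational map $(\beta,\lambda,\nu)\mapsto(\nabla f,\lambda,\nu)$ has a Jacobian that is not identically zero. Its generic complex fiber consists of nonsingular solutions, so its degree is at most $\mathcal T(d,q)$. Hence there is a nonzero polynomial $\Psi$ over $\mathbb K$, of at most this degree in its first argument, such that
$$\Psi(f-\beta'\nabla f,\ \nabla f,\ \lambda,\ \nu)\equiv0 .$$

For $\lambda,\nu>0$, the minimum $J(a,\lambda,\nu)$ of $f-a'\beta$ is attained. It therefore satisfies $\Psi(J,a,\lambda,\nu)=0$. The function $J$ is finite and concave in $a$, hence continuous in $a$. When $a=0$, all minimizers lie in the ball $\nu\|\beta\|^2\le Q(0)$. Consequently $J(0,\lambda,\nu)$ tends to $\min(Q+\nu\|\beta\|^2)$ as $\lambda\downarrow0$. This in turn tends to $\inf Q$ as $\nu\downarrow0$.

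Send $a_1,\ldots,a_q,\lambda,\nu$ to zero in that order. Before each limit, divide the current polynomial by the largest power of that variable that divides it. The polynomial remains nonzero at every stage, and the final one vanishes at $\inf Q$. The next theorem collects both conclusions.

**Theorem 2.** *Let $\widehat\Sigma\neq0$ be positive semidefinite, and let $d=\min(k,\operatorname{rank}\widehat\Sigma)$.*

*(i) At most $\mathcal T(d,q)$ points of $\mathbb R^q$ are nondegenerate stationary points or strict local minimizers of $Q$. The minimizers may be rank-drop points.*

*(ii) The infimum of $Q$ over $\mathbb R^q$, whether or not it is attained, is a root of a nonzero polynomial over $\mathbb K$ of degree at most $\mathcal T(d,q)$.*

For comparison, suppose $\widehat\Sigma$ is positive definite. The stationary equations are then $\Omega v=g$ and $2v'\partial_lg=v'(\partial_l\Omega)v$. Their exponents lie in $2\Delta_1+\Delta_2$ and $\Delta_1+2\Delta_2$. The number of nondegenerate stationary points is at most
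$$\sum_{i=0}^q4^i\binom ki\binom qi=2^q\,\frac{(2k)^q}{q!}+O(k^{q-1}). \tag{8}$$

### 4.2 A lower bound through recursive least squares

We couple $L>q$ copies of the function $\varphi$ in Lemma 2(iii). Choose real numbers $E_{ij}$, for $0\le j\le L$ and $j<i\le L+q+1$, that are algebraically independent over $\mathbb Q$. Put $E_{ij}=0$ for $j\geq i$. For $u\in\mathbb R^L$, define recursively
$$x_0=1,\qquad \ell_i=\sum_{j=0}^LE_{ij}x_j,\qquad x_i=u_i\ell_i\quad(1\le i\le L), \tag{9}$$
and let $\Phi_a=\ell_{L+a}$ for $a=1,\ldots,q+1$.

Choose affine functions $\alpha_1,\ldots,\alpha_L$ on $\mathbb R^q$ such that any $q$ have a unique common zero and no $q+1$ have a common zero. For large $M$ and small positive $\kappa$ and $\epsilon$, consider
$$\sum_{a=1}^{q+1}\kappa^a\Phi_a^2,\qquad\text{with } u_i=M\varphi(t_i),\quad t_i=\alpha_i(\beta)/\epsilon. \tag{10}$$

Near the common zero of $q$ of the $\alpha_i$, only the corresponding $q$ copies of $\varphi$ vary appreciably. Each first-order condition is a product of three factors. We encode the choice of the vanishing factor as an up, down, or flat step of a path. Every path that stays nonnegative yields real stationary points. The recursion (9) is also a limit of least-squares problems, so Lemma 1 converts (10) into a CUE objective. Appendix A.2 gives the proof.

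**Proposition 2.** *Let $N\geq1$, $L>q$, and $k\geq L(N+1)$. There are $R$ and a positive semidefinite $\widehat\Sigma$ of rank $LN$, with no rank-drop points in $\mathbb R^q$, for which $Q$ has at least*
$$\binom Lq\binom{2q+1}{q}(2N-1)^q$$
*nondegenerate stationary points with distinct objective values.*

Let $\mathcal M(k,s,q)$ be the largest number of nondegenerate stationary points with $k$ instruments and $\operatorname{rank}\widehat\Sigma\le s$. For a lower bound, take $L=N+1=\lfloor\sqrt d\rfloor$ in Proposition 2. For an upper bound, the leading terms in (7) have $i+j=q$, and symmetry gives
$$\sum_{0\le l\le i\le q}\binom qi\binom ql=\frac12\left\{4^q+\binom{2q}q\right\}.$$
We reach the following conclusion.

**Theorem 3.** *For fixed $q\geq1$, as $d=\min(k,s)\to\infty$,*
$$\binom{2q+1}{q}-O(d^{-1/2})\ \le\ \frac{\mathcal M(k,s,q)}{(2d)^q/q!}\ \le\ \frac12\left\{4^q+\binom{2q}q\right\}+O(d^{-1}).$$

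**Table 2.** Constants multiplying $(2k)^q/q!$ when the rank is unrestricted.

| $q$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Positive definite, upper bound (8) | 2 | 4 | 8 | 16 | 32 |
| Positive semidefinite, lower bound | 3 | 10 | 35 | 126 | 462 |
| Positive semidefinite, upper bound | 3 | 11 | 42 | 163 | 638 |

The values in Proposition 2 are distinct. The lower bound therefore also applies to the degree of any nonzero polynomial that vanishes at all stationary values, which is the object computed in Section 4.3 of MNS.

## 5 Conclusion

With one endogenous regressor, Theorem 1 gives the exact worst-case number of stationary points of a nonconstant Moore–Penrose CUE objective. With several regressors, the worst-case number of nondegenerate stationary points has order $d^q$. Singularity increases its leading constant by a factor that is exponential in $q$. The exact constant for $q\geq2$ remains open.

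The lower bounds concern methods that enumerate stationary points or stationary values. They do not exclude other ways of finding the minimum. The examples also use widely separated scales, and we make no claim about the number of stationary points in a typical application.

## Appendix

### A.1 Proof of Lemma 2

Only adjacent columns of $A_\tau$ overlap, and
$$|a_j'a_{j+1}|=\tau^{j+1}|t|\le\tau\|a_j\|\,\|a_{j+1}\|.$$
Write $A_\tau=P\Lambda$, where $\Lambda=\operatorname{diag}(\|a_j\|)$ has diagonal entries at least one. Then $P'P=I_N+O(\tau)$ uniformly in real $t$. It follows that $A_\tau^\dagger c=\Lambda^{-1}P'c+O(\tau)$, and so
$$y_j(t)=\psi(\sigma_j\tau^jt)+O(\tau),\qquad \psi(\zeta)=\frac{1+\zeta}{1+\zeta^2}.$$

We evaluate at two kinds of points and let $\tau\to0$.

- At *scale* $j\in\{1,\ldots,N\}$, we take $t=\tau^{-j}\zeta$ with $\zeta\ne0$ fixed. Then $y_i\to0$ for $i<j$, $y_j\to\psi(\sigma_j\zeta)$, and $y_i\to1$ for $i>j$.
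- At *gap* $j\in\{0,\ldots,N\}$, we take $t=\pm\tau^{-j-1/2}$. Then $y_i\to0$ for $i\le j$ and $y_i\to1$ for $i>j$.

Whenever the limiting values alternately rise and fall, the mean value theorem gives alternating signs of the derivative for small $\tau$. Each change of sign gives a stationary point.

*Part (i).* The limit at gaps $1,\ldots,N-1$ is one. At scale $j<N$ it is $\psi^2+(1-\psi)^2$. At $|\zeta|=1/2$ and $|\zeta|=2$, in this order, the values are
$$(37/25,\ 13/25)\ \text{ if }\sigma_j\zeta>0,\qquad (13/25,\ 37/25)\ \text{ if }\sigma_j\zeta<0 .$$
At scale $N$ the limit is $\psi^2$. It equals $36/25$, $0$, and $1/25$ at $\sigma_N\zeta=1/2$, $-1$, and $-2$. At infinity the function is zero.

We have listed $2(N-1)+4(N-1)+3+1=6N-2$ points. Because the $\sigma_j$ alternate, the two neighbors of each gap are both above one or both below one. The listed values thus alternately rise and fall around the projective line, giving $6N-2$ stationary points. Proposition 1 allows no more, even with multiplicity, so all are nondegenerate.

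*Part (ii).* Here $\Omega=\Lambda P'P\Lambda$, and $\Lambda^{-1}g$ is bounded. Hence
$$Q(t)=\sum_{j=1}^N\frac{(1+\tau^jt)^2}{1+\tau^{2j}t^2}+O(\tau).$$
The limit is $N$ at every gap and $N\pm1$ at every scale with $\zeta=\pm1$. Each half-line therefore contains $2N-1$ stationary points. Proposition 1 again gives nondegeneracy.

*Part (iii).* The limit of $\varphi$ at gap $j$ is $(-1)^j/2$, so each half-line contains $N$ zeros. At scale $j$ the limit is $\sigma_j\{\psi(\sigma_j\zeta)-1/2\}$. It equals $7/10$ at one of $\zeta=1/2,\,2$ and $-7/10$ at one of $\zeta=-1/2,\,-2$. Each half-line therefore contains $2N-1$ stationary points.

The function $\varphi$ has denominator $\det(A_\tau'A_\tau)$ and tends to $(-1)^N/2$ at infinity. Its degree is thus at most $2N$. It has at most $2N$ zeros and $4N-2$ stationary points with multiplicity, so all are simple. In particular, no stationary point is a zero. ∎

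### A.2 Proof of Proposition 2

Fix a set $S\subset\{1,\ldots,L\}$ of size $q$. In Steps 1–4 the variables are $t_i$ for $i\in S$, and $u_i=M\varphi(\infty)$ for $i\notin S$.

A *pattern* is a partition of $\{1,\ldots,L\}$ into sets $U,D,F$ such that $U\cup D\subset S$ and
$$|U\cap[1,i]|\geq|D\cap[1,i]|\quad\text{for all } i.$$
Put $h=|U|-|D|\le q$ and $\omega=L+h+1$. For each $i\in F\cap S$, choose $t_i$ among the $4N-2$ stationary points of $\varphi$. By Lemma 2(iii), every $u_i$ with $i\in F$ is then $M$ times a fixed nonzero number. Let $\mathsf B$ be the matrix $E$ with its diagonal entry at each $i\in F$ replaced by $-1/u_i$.

**Step 1: orders of minors.** Take row indices $\mathcal I=\{i_1<\cdots<i_p\}$ and column indices $\mathcal J=\{j_1<\cdots<j_p\}$. Their *height* at $i$ is
$$|\mathcal J\cap[0,i]|-|\mathcal I\cap[0,i]|.$$
Suppose the height is nonnegative everywhere and positive at each index of $(\mathcal I\cap\mathcal J)\setminus F$. Let $e$ be the number of indices in $\mathcal I\cap\mathcal J$ with height zero. We claim that
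$$M^e\det\mathsf B_{\mathcal I\mathcal J}\ \text{ has a finite nonzero limit as }M\to\infty. \tag{11}$$

Nonnegative height means that $j_a\le i_a$ for all $a$. Equality holds exactly at the $e$ common indices of height zero, all of which lie in $F$. Since $\mathsf B_{ij}=0$ for $j>i$, each equality splits the submatrix into block-triangular form with a $1\times1$ diagonal block $-1/u_{i_a}$.

In each remaining diagonal block we have $j_a<i_a$ throughout. Its determinant tends to a minor of $E$. As a polynomial in the $E_{ij}$, this minor contains the product of its diagonal entries, so algebraic independence makes it nonzero. This proves (11).

**Step 2: solutions of a Lagrange system.** We solve, for $t=(t_j)_{j\in S}$ and $\mu\in\mathbb R^h$,
$$\Phi_1=\cdots=\Phi_h=0,\qquad \sum_{a=1}^h\mu_a\nabla_t\Phi_a+\nabla_t\Phi_{h+1}=0. \tag{12}$$
Set $\tilde x_{L+a}=\mu_a$ for $a\le h$ and $\tilde x_\omega=1$. Define backward, for $j=L,\ldots,1$,
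$$\tilde\ell_j=\sum_{i=j+1}^{\omega}\tilde x_iE_{ij},\qquad \tilde x_j=u_j\tilde\ell_j. \tag{13}$$
By the chain rule, the gradient equations in (12) are
$$M\varphi'(t_j)\,\ell_j\,\tilde\ell_j=0,\qquad j\in S. \tag{14}$$

Let $\mathcal R=D\cup F\cup\{L+1,\ldots,L+h\}$ and $\mathcal C=U\cup F$. These sets have equal size, and their height function $\chi$ is nonnegative. By (11), $\mathsf B_{\mathcal R\mathcal C}$ is nonsingular for large $M$. Hence there are unique vectors $x$ and $\tilde x$ with the following properties:

- $x$ is supported on $\mathcal C\cup\{0\}$, $x_0=1$, and $(\mathsf Bx)_i=0$ for $i\in\mathcal R$.
- $\tilde x$ is supported on $\mathcal R\cup\{\omega\}$, $\tilde x_\omega=1$, and $(\tilde x'\mathsf B)_j=0$ for $j\in\mathcal C$.

Put $\ell=Ex$ and $\tilde\ell=E'\tilde x$. By Cramer's rule, each quantity below is, up to sign, the indicated minor divided by $\det\mathsf B_{\mathcal R\mathcal C}$.

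| Quantity | Rows | Columns | Height |
|---|---|---|---|
| $x_j$, $j\in U\cup F$ | $\mathcal R$ | $(\mathcal C\cup\{0\})\setminus\{j\}$ | $\chi+\mathbf 1_{[0,j)}$ |
| $\ell_j$, $j\in U\cup\{\omega\}$ | $\mathcal R\cup\{j\}$ | $\mathcal C\cup\{0\}$ | $\chi+\mathbf 1_{[0,j)}$ |
| $\tilde x_j$, $j\in D\cup F$ | $(\mathcal R\cup\{\omega\})\setminus\{j\}$ | $\mathcal C$ | $\chi+\mathbf 1_{[j,\omega)}$ |
| $\tilde\ell_j$, $j\in D$ | $\mathcal R\cup\{\omega\}$ | $\mathcal C\cup\{j\}$ | $\chi+\mathbf 1_{[j,\omega)}$ |

The only common indices outside $F$ are $j\in U$ in the second line and $j\in D$ in the fourth. Their heights are $\chi(j)\geq1$ and $\chi(j)+1\geq1$. Thus (11) applies to every line, and all these quantities are nonzero for large $M$.

For $j\in U$, the first two lines have the same exponent $e$. For $j\in D$, the last two do. Therefore
$$u_j=x_j/\ell_j\quad(j\in U),\qquad u_j=\tilde x_j/\tilde\ell_j\quad(j\in D)$$
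remain bounded as $M\to\infty$. With these values, $x$ and $\tilde x$ satisfy (9) and (13), since $x_j=\ell_j=0$ on $D$ and $\tilde x_j=\tilde\ell_j=0$ on $U$.

For $j\in U\cup D$ we have $u_j/M\to0$. The equation $M\varphi(t_j)=u_j$ thus has $2N$ simple real solutions for large $M$. Any choice among them solves (12), with $\Phi_{h+1}=\ell_\omega\ne0$. Exactly one factor in each equation (14) vanishes: $\varphi'(t_j)$ on $F\cap S$, $\ell_j$ on $D$, and $\tilde\ell_j$ on $U$. There are finitely many choices of $S$, of the pattern, and of the stationary points of $\varphi$. Fix one $M$ that works for all of them.

**Step 3: nonsingularity.** Let $(dt,d\mu)$ lie in the kernel of the Jacobian of (12) at one of these solutions. Because exactly one factor in each equation (14) vanishes, and $\varphi''(t_j)\ne0$ on $F\cap S$, we obtain
$$dt_j=0\ \ (j\in F\cap S),\qquad d\ell_j=0\ \ (j\in D),\qquad d\tilde\ell_j=0\ \ (j\in U).$$
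We also have $d\Phi_a=0$ for $a\le h$.

Differentiating (9) shows that $dx$ is supported on $\mathcal C$ and lies in the kernel of $\mathsf B_{\mathcal R\mathcal C}$. Differentiating (13) shows that $d\tilde x$ is supported on $\mathcal R$ and lies in its left kernel. Both are therefore zero, and in particular $d\mu=0$. The recursions now give $\ell_j\,du_j=0$ on $U$ and $\tilde\ell_j\,du_j=0$ on $D$. Since $\varphi'(t_j)\ne0$ on these sets, $dt=0$.

**Step 4: stationary points of the sum of squares.** Near a solution of (12), consider
$$\Phi_a=\kappa^{h+1-a}\mu_a\Phi_{h+1}\qquad(a\le h),$$
$$\sum_{a\le h}\mu_a\nabla_t\Phi_a+\nabla_t\Phi_{h+1}+\sum_{a>h+1}\kappa^{a-h-1}\frac{\Phi_a}{\Phi_{h+1}}\nabla_t\Phi_a=0 .$$
At $\kappa=0$ this is (12). By Step 3 it has a nearby nonsingular real solution for small $\kappa>0$. Eliminating $\mu$ with the first line turns the second into the gradient of $\sum_a\kappa^a\Phi_a^2$ divided by $2\kappa^{h+1}\Phi_{h+1}$. The solution is thus a nondegenerate stationary point of that sum.

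The limiting point $t$ determines its pattern, because $F\cap S$ is the set where $\varphi'(t_j)=0$ and $D$ is the set where $\ell_j=0$. The points constructed are therefore distinct for small $\kappa$.

Each index in $U\cup D$ offers $2N$ choices, and each index in $F\cap S$ offers $2(2N-1)$. The number of points is at least $(2N-1)^q$ times the number of nonnegative paths with $q$ steps, where a step is up, down, or flat in one of two colors. Replace these four steps by $++$, $--$, $+-$, and $-+$, and prefix one $+$. This is a bijection onto the nonnegative $\pm1$ paths of length $2q+1$, of which there are $\binom{2q+1}{q}$. Fix one $\kappa$ that works for all choices.

**Step 5: combining the sets $S$.** The variables $t_i=\alpha_i(\beta)/\epsilon$, $i\in S$, are affine coordinates on $\mathbb R^q$. On bounded sets in these coordinates, $1/t_i\to0$ with all derivatives as $\epsilon\to0$, for each $i\notin S$. Hence (10) converges smoothly to the function in Step 4, and its stationary points persist. They approach the common zero of $(\alpha_i)_{i\in S}$, so different sets $S$ give different points. For a fixed small $\epsilon$, the function (10) has the required number of nondegenerate stationary points.

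**Step 6: realization as a CUE objective.** Write $\varphi(t)=\varphi(\infty)+\xi'A_\tau(t)^\dagger c$, where $\xi\ne0$. Introduce $z=(z_1,\ldots,z_L)$ with $z_i\in\mathbb R^N$. In (9), replace $x_i=u_i\ell_i$ by
$$x_i=M\{\varphi(\infty)\ell_i+\xi'z_i\}.$$
Every $x_i$, $\ell_i$, and $\Phi_a$ is now an affine function of $z$ with constant coefficients. For $i\le L$, the function $\ell_i$ depends only on $z_1,\ldots,z_{i-1}$.

Following the weighting method for least squares (Van Loan, 1985), let $z_\theta(\beta)$ minimize
$$\sum_{i=1}^L\theta^{2i}\,\|A_\tau(t_i)z_i-c\,\ell_i(z)\|^2,\qquad\theta>0.$$
This sum has the form $\|A(\beta)z-g\|^2$, with $A$ affine in $\beta$ and of size $L(N+1)\times LN$. The matrix is block triangular with diagonal blocks $\theta^iA_\tau(t_i)$, so it has full column rank on $\mathbb R^q$.

Divide the $i$th normal equation by $\theta^{2i}$. It becomes
$$A_\tau(t_i)'\{A_\tau(t_i)z_i-c\,\ell_i(z)\}+O(\theta^2)=0 .$$
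This linear system is polynomial in $(\beta,\theta)$ and nonsingular at $\theta=0$. There its solution is $z_i=\ell_iA_\tau(t_i)^\dagger c$, which gives $x_i=M\varphi(t_i)\ell_i$ as in (9).

Let $K_\theta(z)=\sum_a\kappa^a\Phi_a(z)^2+\theta\|z\|^2$. As $\theta\to0$, the function $K_\theta(z_\theta(\beta))$ converges to (10), with all derivatives, on compact sets. By Lemma 1, $K_\theta(z_\theta(\beta))-\min K_\theta$ is a CUE objective with $r=s=LN$ and no rank-drop points. For small $\theta$ it retains the stationary points of Step 5. Append zero rows to reach $k$ instruments.

**Step 7: distinct values.** The map $z\mapsto(x_1,\ldots,x_L)$ is onto. Since $L>q$ and the $E_{ij}$ are algebraically independent, the affine functions $\Phi_1,\ldots,\Phi_{q+1}$ have a common zero in $z$. Hence $\min K_\theta\to0$. At each point of Step 5 some $\Phi_{h+1}$ is nonzero. For small $\theta$, the CUE objective is therefore positive at all the constructed points.

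By the envelope theorem, the derivative of a stationary value with respect to $R$ is $2\Omega^\dagger g\,b'$. Here $\Omega^\dagger g\neq0$ and the first entry of $b$ is one, so this matrix determines $\beta$. Distinct stationary points thus have distinct derivatives. A small change of $R$ in a generic direction separates their values and preserves their nondegeneracy. ∎
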